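# A polylogarithmic integrality gap for the Generalized Directed Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Generalized Directed Rural Postman Problem, a closed walk must traverse an arc from each of $L$ given sets. We study the linear relaxation formed by the symmetry equations and the connectivity inequalities of Ávila, Corberán, Plana and Sanchis. For every directed graph of size $n$ with nonnegative costs, we prove that its integrality gap is $O(\log n\,\log\min\{n,L\}\,\log L)$. The proof is not algorithmic, but a second method rounds any fractional solution in expected polynomial time, losing a factor $O(\log^3 n\log L)$. Both roundings can be carried out without knowing the customers, at a loss of $O(\log^2 n)$ and $O(\log^3 n)$ on each arc, so that each customer is serviced with constant probability. The dependence on $n$ is necessary: as a function of $L$ alone, the worst-case gap is $\Theta(\sqrt L)$.

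**Keywords**: Close-Enough Arc Routing Problem, Group ATSP, integrality gap, randomized rounding.

## 1 Introduction

Consider a directed graph $G=(V,A)$ with a depot $r$, arc costs $c_a\ge 0$, and arc sets $H_1,\dots,H_L$, called customers. A walk services a customer if it traverses one of its arcs. The Generalized Directed Rural Postman Problem (GDRPP) asks for a cheapest closed walk through $r$ that services every customer. It is the arc routing form of the group asymmetric traveling salesman problem (Group ATSP). We write $n=|V|+|A|$, and logarithms in asymptotic bounds are taken to be at least one.

The problem is due to Drexl [6], and it models remote meter reading (Shuttleworth et al. [20], Hà et al. [13]). Ávila et al. [2] gave two formulations, a new family of connectivity inequalities, and a branch-and-cut algorithm. They attributed the success of this algorithm to the tightness of its lower bound. This raises the question of how far the bound can be from the optimum.

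Answers are known in special cases. If each customer is a single arc, the gap is constant by the theorem of Svensson, Tarnawski and Végh [21] on the ATSP. With symmetric costs, the problem is equivalent to Group Steiner Tree up to a constant factor. There, the rounding of Garg, Konjevod and Ravi [10] and the tree embeddings of [9] give a gap of $O(\log^2n\log L)$, while Halperin et al. [15] proved a lower bound of $\Omega(\log^2L)$. Tree embeddings do not apply to asymmetric costs. Moreover, Li and Laekhanukit [18] showed that the analogous relaxation of Directed Steiner Tree has a gap polynomial in $n$. We know of no earlier subpolynomial bound for the GDRPP on general directed graphs.

Approximation algorithms have advanced further. Chekuri and Pál [5] obtained a ratio of $O(\log^2L)$ in quasi-polynomial time. Recently, Hajiaghayi and Yun [14] obtained $O(\log n\log L)$ in polynomial time for Group Steiner Tree, and Belgi and Nutov [3] obtained $O(\log^2L)$ for Group ATSP. These guarantees are relative to the integer optimum and do not bound the gap of the relaxation.

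In this work we prove that the gap is $O(\log n\,\log\min\{n,L\}\,\log L)$ on all directed graphs (Section 3). Thus the classical cubic logarithmic bound for undirected graphs holds however asymmetric the costs are. Section 4 gives a polynomial rounding algorithm with a slightly weaker guarantee. Section 5 shows that the worst gap in terms of $L$ alone is $\Theta(\sqrt L)$, so the ratio of [3] cannot be attained relative to the relaxation.

## 2 Problem formulation

Let $A_R=H_1\cup\dots\cup H_L$. For $S\subseteq V$, the sets $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ contain the arcs leaving $S$, entering $S$, and with both ends in $S$, and $\delta(S)=\delta^+(S)\cup\delta^-(S)$. We write $c(x)=\sum_ac_ax_a$ and $\alpha_+=\max\{\alpha,0\}$. All instances are assumed feasible.

The linear relaxation of the second formulation in [2] minimizes $c(x)$ subject to

$$x\ge0,\qquad x(\delta^+(i))=x(\delta^-(i))\qquad\forall i\in V,\tag{1}$$

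$$x(\delta^+(S))+x\big(H_m\cap A(V\setminus S)\big)\ge1\qquad\forall S\subseteq V\setminus\{r\},\ \forall m.\tag{2}$$

We denote its value by $z_{LP}$ and the optimum of the GDRPP by $z^*$. A vector satisfying (1) is a *circulation*. It *covers* an arc set $H$ if it satisfies (2) with $H$ in place of $H_m$.

The first formulation in [2] also has service variables $y_a$, $a\in A_R$. Besides (1), its relaxation requires, for all $m$ and all $S\subseteq V\setminus\{r\}$,

$$y(H_m)\ge1,\qquad 0\le y_a\le\min\{1,x_a\},\tag{3}$$

$$x(\delta^+(S))\ge1\ \text{ if }H_m\subseteq A(S)\cup\delta(S),\qquad x(\delta^+(S))\ge y_a\ \ \forall a\in A_R\cap A(S).\tag{4}$$

Ávila et al. strengthened it with the inequalities

$$x(\delta^+(S))\ge1-y\big(H_m\cap A(V\setminus S)\big).\tag{5}$$

Since (3) and (5) imply (2), our upper bounds also hold for this strengthened relaxation.

Inequalities (5) are essential. Take a directed cycle of $N$ arcs of zero cost, joined to $r$ by two opposite arcs of unit cost. Join two more vertices $u,u'$ to $r$ by opposite arcs of zero cost, and add an arc $(u,u')$ of cost 2. Let the only customer consist of $(u,u')$ and the cycle, so that $z^*=2$. Put $x=y=1/N$ on the cycle, $x=1/N$ on the two unit arcs, $x=1$ on the other four arcs at $r$, and $x=y=0$ on $(u,u')$. This point satisfies (1), (3) and (4) and costs $2/N$. Without (5), the gap is therefore $\Omega(n)$.

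Given a circulation $x$, subdivide each arc by a midpoint, giving both halves the same $x$-value and half the cost. Let $G_x$ be the component containing $r$ of the support of $x$ in the subdivided graph. It is strongly connected by (1). We denote its distances by $d$. Sums over arcs $(u,v)$ below refer to $G_x$. For any function $g$ on its vertices, (1) gives

$$\sum_{(u,v)}x_{uv}\big(g(v)-g(u)\big)=0.\tag{6}$$

For a probability distribution $\nu$ on the vertices, put $\nu(g)=\sum_v\nu(v)g(v)$.

**Lemma 1** *If $x$ covers $H$, there is a unit flow $f\le x$ in $G_x$ from $r$ to the midpoints of $H$. If $\nu(v)$ is the amount delivered to $v$, then, for every function $g$,*

$$\nu(g)\le g(r)+\sum_{(u,v)}x_{uv}\big(g(v)-g(u)\big)_+,\tag{7}$$

$$\sum_v\nu(v)\big(d(r,v)+d(v,r)\big)\le c(x).\tag{8}$$

**Proof:** Let $U$ be a vertex set of the subdivided graph containing the midpoints of $H$ but not $r$, and let $S=U\cap V$. Each arc of $\delta^+(S)$ and each arc of $H\cap A(V\setminus S)$ has a half that leaves $U$. Hence the total $x$-value leaving $U$, which equals the value entering $U$, is at least 1. The max-flow min-cut theorem gives $f$, and once its cycles are removed it lies in $G_x$.

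Inequality (7) follows from $\nu(g)-g(r)=\sum f_{uv}(g(v)-g(u))$. For (8), note that $f$ carries one unit from $r$ to $\nu$, while $x-f\ge0$ carries it back. ♦

We write $\Gamma_m$ for the set of midpoints of $H_m$ in $G_x$, and $\nu_m$ for the distribution given by Lemma 1 for $H_m$.

## 3 The integrality gap

Put
$$T=\min\{L,|A_R|\},\qquad \kappa=1+\ln T,\qquad K=1+\kappa\ln|A_R|.$$

**Theorem 1** *Let $x$ satisfy (1) and (2).*

*(a) There is a random closed walk through $r$ that traverses each arc $a$ at most $Kx_a$ times in expectation and services each customer with probability at least $1/8$.*

*(b) For all nonnegative costs, $z^*\le 8K(1+\ln L)\,c(x)$.*

The walk will be built one stop at a time. Each stop is chosen close to the previous one, but so as to reveal little about the earlier stops. Optimality of this choice makes the conditional law of the past vary slowly along the arcs. Inequality (7) then shows that the walk seldom returns to a customer.

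Penalizing a transport step by entropy goes back to Jordan, Kinderlehrer and Otto [17]. Entropies summed over the levels of a hierarchy are used for online problems in [4, 7], and entropies of walk histories appear in [14]. We finish with a second moment argument, as in [10].

### 3.1 Choosing the next stop

For a sequence $\omega=(v_1,\dots,v_t)$, let $\omega_s$ be its prefix of length $s$. If $P$ is a distribution on sequences, $P(\omega_s)$ is the probability of that prefix. We write $I(\cdot\,;\cdot)$ for mutual information, with natural logarithms.

**Lemma 2** *Let $\omega=(X_1,\dots,X_t)$ be a random sequence of vertices of $G_x$, with support $\Omega$. Let $\nu$ be the law of $X_t$, and let $\lambda>0$. Among all ways of adjoining a random vertex $X_{t+1}$ with law $\nu$, choose one minimizing*

$$\sum_{s=1}^tI(\omega_s;X_{t+1})+\lambda\,\mathbb E\,d(X_t,X_{t+1}).\tag{9}$$

*Then there are numbers $\beta(v)$ and strictly positive distributions $P_v$ on $\Omega$, for all vertices $v$ of $G_x$, with the following properties. If $\nu(v)>0$, then $P_v$ is the law of $\omega$ given $X_{t+1}=v$. For every arc $(u,v)$ and every $\omega\in\Omega$,*

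$$\sum_{s=1}^t\ln\frac{P_u(\omega_s)}{P_v(\omega_s)}\le\lambda c_{uv}+\beta(v)-\beta(u).\tag{10}$$

**Proof:** Let $\pi(\omega,v)$ be the joint law of $\omega$ and $X_{t+1}$. Its two marginals are fixed, so (9) equals, up to a constant,

$$\sum_{s=1}^t\sum_{\omega_s,v}\pi(\omega_s,v)\ln\pi(\omega_s,v)+\lambda\sum_{\omega,v}\pi(\omega,v)\,d(v_t,v).$$

A minimizer exists by compactness. It is positive on $\Omega\times\operatorname{supp}\nu$. Indeed, if some entry were zero, a move of size $\varepsilon$ toward the product of the marginals would gain a term of order $\varepsilon\ln(1/\varepsilon)$ and lose only $O(\varepsilon)$.

For $v\in\operatorname{supp}\nu$, let $P_v$ be the conditional law. The Lagrange conditions for the marginal constraints give numbers $\gamma(\omega)$ and $\beta(v)$ with

$$\sum_{s=1}^t\ln P_v(\omega_s)+\lambda d(v_t,v)=\gamma(\omega)-\beta(v)\qquad\forall\omega\in\Omega.\tag{11}$$

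For any other vertex $v$, let $P_v$ be a distribution $P$ on $\Omega$ minimizing

$$\sum_{s=1}^t\sum_{\omega_s}P(\omega_s)\ln P(\omega_s)+\sum_\omega P(\omega)\big(\lambda d(v_t,v)-\gamma(\omega)\big).$$

It is positive for the same reason, and its Lagrange condition is (11) for a suitable $\beta(v)$. Now subtract (11) for $v$ from (11) for $u$, and use $d(v_t,v)-d(v_t,u)\le c_{uv}$. ♦

Inequality (10) is one-sided, because the arc may have no cheap reverse path. The next lemma shows that one side suffices. Let

$$\Delta_s(P,Q)=\sum_{\omega_s}\big(P(\omega_s)-Q(\omega_s)\big)_+$$

be the total variation distance between the laws of the prefixes of length $s$. It is symmetric in $P$ and $Q$.

**Lemma 3** *Let $P$ and $Q$ be strictly positive distributions on a finite set of sequences of length $t$. If $\sum_{s=1}^t\ln\big(P(\omega_s)/Q(\omega_s)\big)\le\alpha$ for every $\omega$, then*

$$\Delta_s(P,Q)\le\frac{\alpha}{t-s+1},\qquad s=1,\dots,t.$$

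**Proof:** All expectations are under $P$. The ratios $\Lambda_s=Q(\omega_s)/P(\omega_s)$, with $\Lambda_0=1$, form a martingale. Define

$$Y_s=\alpha+\sum_{i=1}^s\ln\Lambda_i+(t-s)\ln\Lambda_s,\qquad s=0,\dots,t.$$

By the martingale property, any prefix can be extended entry by entry without increasing $\Lambda$. Applying the hypothesis to this extension gives $Y_s\ge0$. Jensen's inequality gives $\mathbb EY_s\le\alpha$.

Put $n_i=t-i+1$. Then $Y_i-Y_{i-1}=n_i(\ln\Lambda_i-\ln\Lambda_{i-1})$, and summation by parts yields

$$\ln\Lambda_s=\frac{Y_s}{n_s}-\sum_{i=0}^{s-1}b_iY_i,\qquad b_0=\frac1{n_1},\quad b_i=\frac1{n_{i+1}}-\frac1{n_i}\ \ (i\ge1).$$

The coefficients $b_0,\dots,b_{s-1}$ are nonnegative and add up to $1/n_s$. Therefore

$$\Delta_s(P,Q)=\mathbb E(1-\Lambda_s)_+\le\mathbb E(-\ln\Lambda_s)_+\le\sum_{i<s}b_i\,\mathbb EY_i\le\frac{\alpha}{n_s}.\qquad ♦$$

Apply Lemma 3 to (10) and add over the arcs with weights $x_{uv}$. The terms in $\beta$ cancel by (6), leaving

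$$\sum_{(u,v)}x_{uv}\,\Delta_s(P_u,P_v)\le\frac{\lambda c(x)}{t-s+1}.\tag{12}$$

This cancellation uses the symmetry equations, which the relaxation of Directed Steiner Tree lacks.

### 3.2 A random tour

**Lemma 4** *Let $x$ satisfy (1) and (2), let $c\ge0$, and let $\mu$ be a probability distribution on the customers. There is a random closed walk through $r$, made of $T+1$ paths of $G_x$, with expected cost at most $Kc(x)$ and with*
$$\sum_m\mu_m\Pr[H_m\text{ is serviced}]\ge1/8.$$

**Proof:** Choose customers $m_1,\dots,m_T$ so that, for each midpoint $v$ of an arc of $A_R$, one of them maximizes $\nu_m(v)$ over all $m$. If $T=L$, take all the customers, and otherwise take one for each arc. Put

$$\nu=\frac1{2T}\sum_{i=1}^T\nu_{m_i}+\frac12\sum_m\mu_m\nu_m,\qquad a_m(v)=\frac{\nu_m(v)}{T\nu(v)}\quad(v\in\operatorname{supp}\nu).$$

Then

$$a_m(v)\le2,\qquad\sum_m\mu_ma_m(v)\le2/T.\tag{13}$$

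Let $\lambda=T/(\kappa c(x))$, or $\lambda=1$ if $c(x)=0$. Draw $X_1$ from $\nu$, and obtain $X_2,\dots,X_T$ successively from Lemma 2. The walk follows shortest paths through $r,X_1,\dots,X_T,r$.

*Cost.* Let $\Phi_t=\sum_{s\le t}I(\omega_s;X_t)$, and let $h\le\ln|A_R|$ be the entropy of $\nu$. The last term of $\Phi_t$ equals $h$, so $\Phi_1=h\le\Phi_T$. Since $X_{t+1}=X_t$ is an admissible choice in (9),

$$(\Phi_{t+1}-h)+\lambda\,\mathbb E\,d(X_t,X_{t+1})\le\Phi_t.$$

Adding over $t$, the intermediate paths cost at most $Th/\lambda$ in expectation. The first and last paths together cost at most $c(x)$ in expectation, by (8), because $\nu$ is a convex combination of the $\nu_m$. The total is at most $Kc(x)$. If $c(x)=0$, all arcs of $G_x$ have zero cost and the bound is trivial.

*Service.* Let $N_m=\sum_{t=1}^Ta_m(X_t)$. Then $\mathbb EN_m=1$, and $N_m>0$ implies that $H_m$ is serviced.

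Fix $s\le t<T$. With the distributions $P_v$ of step $t$, define $g_m(v)=\sum_\omega P_v(\omega)\,a_m(v_s)$, where $v_s$ is entry $s$ of $\omega$. Then

$$\mathbb E\big[a_m(X_s)\,a_m(X_{t+1})\big]=\frac1T\,\nu_m(g_m).$$

By (13),

$$\sum_m\mu_mg_m(r)\le\frac2T,\qquad\sum_m\mu_m\big(g_m(v)-g_m(u)\big)_+\le\frac2T\,\Delta_s(P_u,P_v).$$

Hence (7) and (12) give

$$\sum_m\mu_m\,\mathbb E\big[a_m(X_s)\,a_m(X_{t+1})\big]\le\frac2{T^2}\left(1+\frac{\lambda c(x)}{t-s+1}\right).$$

The sum of these bounds over $s\le t<T$ is at most
$$\frac2{T^2}\left(\frac{T^2}2+T\kappa\lambda c(x)\right)\le3.$$
The diagonal terms of $\mathbb EN_m^2$ add up to at most 2, by (13). Thus $\sum_m\mu_m\mathbb EN_m^2\le2+2\cdot3=8$. By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_m\mu_m\mathbb EN_m\Big)^2\le8\sum_m\mu_m\Pr[N_m>0].\qquad ♦$$

**Proof of Theorem 1:** (a) Consider the finitely many closed walks $W$ through $r$ made of at most $T+1$ simple paths of $G_x$, including the empty walk. Let $\chi^W\in\mathbb R^A$ count their traversals, and let $\sigma^W\in\{0,1\}^L$ indicate the customers serviced.

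Suppose that no convex combination of these walks satisfies $\chi\le Kx$ and $\sigma\ge\frac18\mathbf 1$. By Farkas' lemma, there are $c\ge0$ and $\mu\ge0$ with

$$c(\chi^W)-\sum_m\mu_m\sigma^W_m>Kc(x)-\frac18\sum_m\mu_m\qquad\forall W.$$

The empty walk shows that $\mu\ne0$, so we may assume $\sum_m\mu_m=1$. Averaging over the random walk of Lemma 4 gives a contradiction.

(b) Suppose that $k$ customers remain unserviced. Apply Lemma 4 with $\mu$ uniform on them. Some outcome services at least one of them, at a cost of at most $8Kc(x)/k$ per new customer. Repeating and concatenating the walks, we obtain a solution of cost at most $8Kc(x)(1+\frac12+\dots+\frac1L)$. ♦

### 3.3 A tour that does not depend on the customers

We have $K=O(\log^2n)$ however large $L$ is. We may therefore take as customers all the sets covered by $x$.

**Corollary 1** *For every circulation $x$ there is a random closed walk through $r$ that traverses each arc $a$ at most $O(\log^2n)\,x_a$ times in expectation and meets every arc set covered by $x$ with probability at least $1/8$.*

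This has a consequence for ordinary flow decompositions.

**Corollary 2** *Every unit source–sink flow in an acyclic graph has a path decomposition with the following property. If an arc set meets all the paths of some decomposition of the flow, then it meets paths of total weight $\Omega(1/\log^2n)$ in this one.*

**Proof:** Take the source as depot and add a return arc with value 1. The resulting circulation covers each set in question, since it is a convex combination of closed walks servicing that set. Split the walk of Corollary 1 into source–sink paths. Give each path its expected number of occurrences, divided by $K$, as its weight. These paths use at most the given flow, and those meeting any one of the sets have weight at least $1/(8K)$. Decompose the remaining flow arbitrarily. ♦

## 4 A polynomial rounding algorithm

The distributions in Section 3 may have exponential support. At the price of one more logarithm, they can be replaced by a Markov chain.

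**Theorem 2** *There is a randomized algorithm with polynomial expected running time that, given a rational circulation $x$, returns a closed walk through $r$ with the following properties. Each arc $a$ is traversed $O(\log^3n)\,x_a$ times in expectation, and each arc set covered by $x$ is met with probability at least $1-1/e$.*

The relaxation can be solved in polynomial time, since (2) is separated by minimum cuts. Repeating the algorithm until all customers are serviced takes $O(\log L)$ runs in expectation. By Wald's identity, the resulting solution traverses each arc $a$ at most $O(\log^3n\log L)\,x_a$ times in expectation. Thus it also respects, in expectation and up to this factor, every nonnegative linear budget that $x$ respects.

### 4.1 Shortcuts

We may assume that $x$ covers at least one set. Let $N=2n$, which bounds the numbers of vertices and arcs of $G_x$.

Decompose $x$ into at most $|A|$ weighted simple cycles. Delete those of weight less than $1/(2N^2)$, cap the other weights at 1, and double all weights. Every arc set with $x$-value at least 1 retains a value at least 1, so covered sets remain covered. At the loss of a factor 2, we may thus assume that $N^{-2}\le x_{uv}\le2N$ on $G_x$.

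We call an ordered pair of distinct vertices of $G_x$ a *link*. Put
$$J=\lceil4\log_2N\rceil,\qquad B=\lceil2+(9J+4)\ln N\rceil.$$

The next lemma is a version, with few hops, of the single-source oblivious routing of Ene et al. [8] for Eulerian graphs. The passage from lengths to congestion follows Räcke [19].

**Lemma 5** *One can compute in polynomial time real vectors $q_v$ on the links, one for each vertex $v$, and link weights $w$, such that:*

*(i) $q_r=0$, $\|q_v\|_1\le4J+4$, and $\sum_{a,b}q_v(a,b)\big(g(b)-g(a)\big)=g(v)-g(r)$ for every function $g$;*

*(ii) $w(a,b)\ge\sum_{(u,v)}x_{uv}\,|q_u(a,b)-q_v(a,b)|$ for every link;*

*(iii) there is a multicommodity flow in $G_x$, of total load at most $Bx$, sending $w(a,b)$ units from $a$ to $b$ for every link.*

**Proof:** These conditions form a linear program of polynomial size, so it suffices to prove feasibility. By Farkas' lemma, it is enough to consider arbitrary lengths $\ell\ge0$ on $G_x$ with $\ell(x)=1$, and to satisfy (i) and (ii) with

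$$\sum_{a,b}w(a,b)\,d(a,b)\le B.\tag{14}$$

In this proof $d$ denotes distance under $\ell$. All distances are at most $N^2$.

For $j=0,\dots,J$, let $R_j=2^jN^{-2}$ and define distributions on the vertices by

$$\pi^j_v(a)=\frac{e^{-d(a,v)/R_j}}{Z^j_v},$$

where $Z^j_v\ge1$ is the normalizing constant. The entropy of $\pi^j_v$ is at most $\ln N$, so

$$\sum_a\pi^j_v(a)\,d(a,v)\le R_j\ln N.\tag{15}$$

For an arc $(u,v)$, put $\varepsilon^j_{uv}=\ell_{uv}/R_j+\ln Z^j_v-\ln Z^j_u$. The triangle inequality and (6) give

$$\pi^j_v(a)\ge e^{-\varepsilon^j_{uv}}\pi^j_u(a),\qquad\sum_{(u,v)}x_{uv}\,\varepsilon^j_{uv}=\frac1{R_j}.\tag{16}$$

Adding the first inequality over $a$ shows that $\varepsilon^j_{uv}\ge0$.

For each pair $a,b$, fix a vertex $z(a,b)$ minimizing $d(a,z)+d(b,z)$. Given $v$, draw $a_j$ from $\pi^j_v$ independently for each $j$, and join $r$ to $v$ as follows, omitting any step whose ends coincide:

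- take the link $(r,a_J)$;
- for $j=J-1,\dots,0$, with $z=z(a_{j+1},a_j)$, take $(a_{j+1},z)$ forward and $(a_j,z)$ backward;
- take the link $(a_0,v)$.

Let $\tilde q_v$ be the expected signed incidence vector of this route. Then $q_v=\tilde q_v-\tilde q_r$ satisfies (i). Define $w$ by equality in (ii). We bound separately the contribution of each stage to (14).

By (15), the last stage contributes at most $2R_0\ln N\sum x_{uv}\le4\ln N$. For the other stages, we use the following consequence of (6), valid for any function $p$:

$$\sum_{(u,v)}x_{uv}\,|p(u)-p(v)|=2\sum_{(u,v)}x_{uv}\big(p(u)-p(v)\big)_+.$$

For $p(v)=\pi^J_v(a)$, (16) gives $(p(u)-p(v))_+\le\varepsilon^J_{uv}\,p(u)$. Adding over $a$, the first stage contributes at most $2N^2/R_J\le2$.

For stage $j$, take $p(v)=\pi^{j+1}_v(a)\,\pi^j_v(b)$. Then
$$(p(u)-p(v))_+\le(\varepsilon^{j+1}_{uv}+\varepsilon^j_{uv})\,p(u).$$
The two links used for the pair $a,b$ have total length at most $d(a,u)+d(b,u)$. By (15), the mean of this quantity under the weights $p(u)$ is at most $3R_j\ln N$. Hence stage $j$ contributes at most

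$$2\Big(\frac1{R_{j+1}}+\frac1{R_j}\Big)\,3R_j\ln N=9\ln N.$$

Adding all the stages proves (14). ♦

### 4.2 The random walk

We now compare a nonreversible chain with an electrical network. The comparison is known (see Gaudillière and Landim [12]), and we include the short argument.

**Proof of Theorem 2:** Let $\bar x\le Bx$ be the load of the flow in Lemma 5(iii). Form a network from the links, with weights $w$, and the arcs of $G_x$, with weights $Bx-\bar x$. It is balanced at each vertex, because $w$ and $\bar x$ have the same net supplies. Let $F(a,b)$ be its total weight from $a$ to $b$, and let $D$ be the total weight leaving $r$.

An *excursion* starts at $r$, repeatedly chooses an outgoing link or arc with probability proportional to its weight, and stops on returning to $r$. By balance, the outgoing weights form a stationary measure. Hence the expected number of uses of each link or arc in the component of $r$ is its weight divided by $D$. Replace each link used by a random path from a decomposition of its commodity. The expected traversal vector of one excursion is then at most $Bx/D$.

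Let $H$ be covered by $x$. Take $f$ and $\nu$ from Lemma 1, and put $\Gamma=\operatorname{supp}\nu$. The vector

$$q=\sum_v\nu(v)\,q_v=\sum_{(u,v)}f_{uv}\,(q_v-q_u)$$

is a signed unit flow from $r$ to $\Gamma$, with $|q|\le w$ and $\|q\|_1\le4J+4$. In particular, $\Gamma$ lies in the component of $r$, to which we now restrict all sums.

Let $\varphi(v)$ be the probability that the chain started at $v$ reaches $\Gamma$ before $r$. Thus $\varphi(r)=0$ and $\varphi=1$ on $\Gamma$. Let $p$ be the probability that an excursion meets $\Gamma$.

The numbers $\tau(a)=\sum_bF(a,b)(\varphi(a)-\varphi(b))$ vanish outside $\Gamma\cup\{r\}$. They add up to zero by balance, and $\tau(r)=-Dp$. Using balance again,

$$\sum_{a,b}F(a,b)\big(\varphi(a)-\varphi(b)\big)^2=2\sum_a\varphi(a)\tau(a)=2Dp.$$

The Cauchy–Schwarz inequality and $|q|\le F$ now give

$$1=\Big(\sum_{a,b}q(a,b)\big(\varphi(b)-\varphi(a)\big)\Big)^2\le\|q\|_1\cdot2Dp\le(8J+8)\,Dp.$$

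The algorithm concatenates $\lceil(8J+8)D\rceil$ independent excursions. They miss $H$ with probability at most $1/e$. Since $(8J+8)D\ge1$, there are at most $(16J+16)D$ of them. The expected traversal vector is therefore at most $(16J+16)Bx=O(\log^3n)\,x$. As $\sum x_{uv}\le2N^2$, the expected number of steps is polynomial. ♦

## 5 The gap in terms of the number of customers

**Theorem 3** *Every instance satisfies $z^*\le12\sqrt L\,z_{LP}$. Conversely, for each $L$ there is an instance with $L$ customers whose gap is $\Omega(\sqrt L)$, even for the relaxation given by (1), (3), (4) and (5).*

### 5.1 The upper bound

We combine dynamic programming over random classes, as in color-coding [1], with an exchange argument like that of the sampling lemma in [11].

**Proof of the upper bound:** Let $x$ satisfy (1) and (2), and suppose that $k$ customers remain. Put $b=\lceil\sqrt k\rceil$ and $p=\lfloor(k-1)/b\rfloor\le b$. From a random ordering of these customers, take one customer $m_0$ and $p$ further disjoint blocks $B_1,\dots,B_p$ of size $b$.

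For a function $D$ on the vertices and a nonempty set $C$ of customers, define

$$D^C(v)=\min\{D(u)+d(u,v):\ m\in C,\ u\in\Gamma_m\}.$$

Let $D_0=d(r,\cdot)$ and $D_t=(D_{t-1})^{B_t}$. Then $D_t(v)$ is the cost of a walk from $r$ to $v$ that services a customer from each of the first $t$ blocks. All these functions satisfy $D(v)\le D(u)+d(u,v)$.

Fix $t$. Condition on the earlier blocks and on the set $C=B_t\cup\{m_0\}$, so that $m_0$ is uniform in $C$. Write $D=D_{t-1}$ and put
$$g_m=D^{C\setminus\{m\}}-D^C\ge0,\qquad m\in C.$$
We have $D^C\ge D$, with equality on $\Gamma_m$ for $m\in C$. Hence $D_t-D_{t-1}=g_{m_0}$ on $\Gamma_{m_0}$.

At each vertex at most one $g_m$ is positive, since $m$ must be the only customer attaining the minimum there. By (8),
$$g_m(r)\le D^{C\setminus\{m\}}(r)-D(r)\le c(x).$$
On an arc $(u,v)$,

$$g_m(v)-g_m(u)\le c_{uv}-D^C(v)+D^C(u).$$

The right side is nonnegative, and the left side is positive for at most one $m$. Therefore (7) and (6) give $\sum_{m\in C}\nu_m(g_m)\le2c(x)$, and so

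$$\mathbb E\,\nu_{m_0}(D_t-D_{t-1})\le\frac{2c(x)}{b+1}.$$

Adding over $t$ and using (8), we obtain $\mathbb E\,\nu_{m_0}\big(D_p+d(\cdot,r)\big)\le3c(x)$. Some closed walk of cost at most $3c(x)$ thus services $p+1\ge k/b\ge\sqrt k/2$ remaining customers. Repeating, the total cost is at most $6c(x)\sum_{k\le L}k^{-1/2}\le12\sqrt L\,c(x)$. ♦

### 5.2 The lower bound

We construct a graph in which a walk pays separately for moving each of $L$ coordinates, while one circulation supports the movement of any single coordinate. Working in a neighborhood of a subspace of a larger space is an idea borrowed from the non-extendable Lipschitz maps of Johnson and Lindenstrauss [16].

**Proof of the lower bound:** Put
$$\Xi=\{-1,1\}^L,\qquad N=2^L,\qquad U=4(N+3),\qquad Q=\lceil\sqrt L\rceil.$$
Besides the depot, the vertices are the pairs $(\theta,\eta)$ with

$$\theta\in\{0,\dots,UQ-1\}^L,\qquad\eta\in\{0,\dots,N+3\}^\Xi.$$

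Associate with each pair the vector $z\in\mathbb Z^\Xi$ given by $z_\xi=\langle\xi,\theta\rangle+\eta_\xi$. Call $\theta$ *typical* if at most $2Q$ of its coordinates are smaller than $U$. By Markov's inequality, at least half of all $\theta$ are typical. The arcs are:

- *paid* arcs, of cost $1/N$, which raise one coordinate of $\eta$ by one;
- *free* arcs, of cost 0, in both directions between vertices whose vectors $z$ differ by a multiple of the all-ones vector;
- arcs of cost $UQ$ from $r$ to each vertex with typical $\theta$, and arcs of cost 0 from every other vertex to $r$.

For now, customer $m$ is the vertex set $\Gamma_m=\{(\theta,\eta):\theta_m=0\}$.

*Integer solutions.* For $\xi\in\Xi$, consider the function $\frac1N\sum_{\xi'}z_{\xi'}-z_\xi$. It is constant along free arcs and increases by at most $1/N$ along paid arcs. It also lies within $N+3$ of $-\langle\xi,\theta\rangle$. Choosing $\xi$ to match the signs of $\theta-\theta'$, we see that a walk from $(\theta,\eta)$ to $(\theta',\eta')$ avoiding $r$ costs at least

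$$\|\theta-\theta'\|_1-U/2.\tag{17}$$

Consider the part of a solution between consecutive visits to $r$. Let $\theta^0$ be its initial typical vector, and suppose that it services $p$ customers $m$ with $\theta^0_m\ge U$. Cutting it at the first visits to these customers gives at most $p$ pieces that end at such a visit. Their $\ell_1$-displacements in $\theta$ add up to at least $pU$.

By (17), this part costs at least $UQ+pU/2$, and it services at most $2Q+p$ customers. It therefore pays at least $U/2$ per customer, so $z^*\ge LU/2$.

*A fractional solution.* Fix an order on $\Xi$ and put $\rho=2(UQ)^{1-L}N^{-N}$. Let $x^0$ be the sum of the following weighted cycles.

- For each $\theta$ and each $\eta\in\{0,\dots,N+2\}^\Xi$, raise the coordinates of $\eta$ by one in order and return by a free arc. Give this cycle weight $\rho$. These cycles cost $2UQ(1+3/N)^N\le2e^3UQ$ in total.
- Give weight 1 to each pair of opposite free arcs.
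- Spread total weight 1 uniformly over the cycles $r,(\theta,\eta),r$ with $\theta$ typical and $\eta\in\{2,\dots,N+1\}^\Xi$. These cost $UQ$.

Every paid arc whose tail has $\eta\in\{1,\dots,N+2\}^\Xi$ receives weight $\rho$.

Fix $m$ and build a random path from $r$ to $\Gamma_m$, ignoring orientations. Its first arc is drawn according to the weights in the last item. While $\theta_m>0$, change each $\eta_\xi$ by $-\xi_m$, in order. The vertex reached has the same vector $z$ as $(\theta-e_m,\eta)$, and we move there by a free arc.

All paid arcs on this path have weight $\rho$. If a given paid arc is used, it determines the initial $\eta$ and every coordinate of the initial $\theta$ except $\theta_m$. So it is used with probability at most
$$UQ\cdot2(UQ)^{-L}N^{-N}=\rho.$$
Thus every arc is used with probability at most its $x^0$-value.

It follows that $x^0(\delta(S))\ge1$ whenever $\Gamma_m\subseteq S$ and $r\notin S$. By (1), the circulation $x=2x^0$ satisfies $x(\delta^-(S))\ge1$ for these sets. It therefore supports a unit flow from $r$ to $\Gamma_m$, delivering some distribution $\nu_m$. Its cost is $O(UQ)$.

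*Customers as arc sets.* For each $m$ and $v\in\Gamma_m$, add a vertex $v_m$ and arcs $(v,v_m)$, $(v_m,v)$ of cost 0. Let $H_m=\{(v,v_m):v\in\Gamma_m\}$. This does not change $z^*$. Put $x=\nu_m(v)$ on both arcs and $y=\nu_m(v)$ on the first. Then (1) and (3) hold, with $y(H_m)=1$.

Let $r\notin S$. The arcs $(v,v_m)$ with $v\in S$ have total $y$-value at most the $x$-value of the old arcs leaving $S$, because of the flow to $\nu_m$. If $v\notin S$ and $v_m\in S$, the arc $(v_m,v)$ leaves $S$ with value $\nu_m(v)$. Hence the arcs of $H_m$ with an end in $S$ have total $y$-value at most $x(\delta^+(S))$. This gives (4) and (5).

The gap is therefore $\Omega\big(LU/(UQ)\big)=\Omega(\sqrt L)$. ♦

These instances have size doubly exponential in $L$, so they do not conflict with Theorem 1.

## 6 Conclusions

We have shown that the connectivity relaxation of the GDRPP has a polylogarithmic integrality gap on every directed graph with nonnegative costs. In the formulation with service variables, adding the inequalities (5) of Ávila et al. reduces the worst-case gap from $\Omega(n)$ to $O(\log^2n\log L)$. The rounding can be made independent of the customers and the costs, and it can be done in expected polynomial time with one more logarithmic factor.

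In terms of $L$ alone, the gap is determined up to a constant factor. When $L$ is polynomial in $n$, we have not determined the exact power of $\log n$: our upper bound has exponent 3, and the lower bound of [15] has exponent 2. It is also open whether the factor of Theorem 1 can be attained in polynomial time.
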